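# Infeasible second-order stationary points of Augmented Lagrangian methods for packing balls in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract** Limit points of second-order Augmented Lagrangian methods are second-order stationary for the squared infeasibility. This advantage over first-order methods is measured on the problem of placing $N$ points at mutual distances at least $\delta$ in the unit ball of $\mathbb R^d$, with the ball constraints kept in the subproblems. It is assumed that $\delta$ is small, and only configurations whose distances are at least a fixed fraction of $\delta$ are considered. Infeasible first-order stationary points appear at $N\approx 2/\delta$. Second-order stationarity is shown to multiply this threshold by a factor whose lower limit as $\delta\to0$ lies between $d/2$ and $d+3$, and between $2$ and $\pi$ in the plane. For local minimizers of the infeasibility, and for second-order stationary points with no distance exactly equal to $\delta$, the planar threshold is exactly $\lfloor \pi/\arcsin(\delta/2)\rfloor+1$. The same proof shows that, for large $N$, the regular polygon is the unique worst local solution of the problem of packing $N$ equal circles of maximal radius in a circle.

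**Keywords** Augmented Lagrangian methods · Second-order stationary points · Infeasibility · Packing problems

## 1 Introduction

An algorithm for nonconvex optimization may fail to find a feasible point even when there are many. What can usually be proved is that its limit points are stationary for a measure of infeasibility. For Augmented Lagrangian methods with general lower-level constraints, first-order stationarity was established in [2]. Birgin, Haeser, and Ramos [5] obtained second-order stationarity when the subproblems are solved up to second order, and interpreted this as a better chance of reaching feasibility. Their theorem does not say how much better. Our goal is to measure the improvement.

We use a version of the packing model of [5, Sect. 4.3], in which $N$ points must be placed in the unit ball of $\mathbb R^d$ at mutual distances at least $\delta$. The distance constraints are penalized and the ball constraints are kept in the subproblems. Similar models are used to build initial configurations for molecular dynamics [11]. For each notion of stationarity, we ask for the least $N$ at which an infeasible stationary point exists. Nearly coincident points are excluded throughout, since coincident ones give trivial stationary points (see Sect. 4).

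The first-order threshold is about $2/\delta$. We show that second-order stationarity multiplies it by a factor proportional to the dimension, in the sense of a lower limit as $\delta\to0$. In the plane we obtain an exact result for small $\delta$. No infeasible local minimizer has fewer points than the smallest overlapping regular polygon on the boundary of the container. The same holds for second-order stationary points with no distance equal to $\delta$. For these two classes the factor is $\pi$.

The closest earlier work is that of Baryshnikov, Bubenik, and Kahle [4], who found the first-order threshold for hard spheres in a box. Proposition 2.1 adapts their argument. For circles of maximal radius in a circle, that argument gives minimal distance at least $2/(N-1)$ at every local solution. We replace this bound, for large $N$, by the optimal value $2\sin(\pi/N)$. In the opposite direction, Böröczky [6] and Kahle [10] built very sparse packings in which no single circle can move, and Dennis and Corwin [9] presented sparse packings that also resist collective motions. These constructions use long thin bridges, and our main technical step is a lower bound on the number of circles in a stable bridge. The use of straight-line motions and contact counts comes from the rigidity theory of packings [7]. Second-order stationary points for distance equations, instead of inequalities, are studied in [8]. We are not aware of earlier second-order thresholds for the present problem.

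Section 2 describes the model and settles the first-order case. Section 3 contains the main results. Their scope is discussed in Sect. 4, and conclusions are given in Sect. 5.

**Notation** The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean inner product and norm. We write $|A|$ for the cardinality of a finite set and for the length of a subset of a curve. The counterclockwise rotation of the plane by $90^\circ$ is $J$. For a sequence, $\Delta^2g_j=g_{j+1}-2g_j+g_{j-1}$.

## 2 The packing model and its stationary points

Let $d\ge2$ and $x=(p_1,\dots,p_N)\in(\mathbb R^d)^N$. For a twice continuously differentiable $f$, consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ \delta^2-\|p_i-p_j\|^2\le0\ \ (i<j),\qquad \|p_i\|^2\le1\ \ (1\le i\le N). \tag{P}$$

The first group of constraints is the upper level and the second is the lower level. From now on, lengths are multiplied by $R=1/\delta$, so that the required distance is $1$ and the ball has radius $R$. The infeasibility optimization problem becomes

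$$\text{Minimize } \Phi(x)=\sum_{i<j}\omega_{ij}^2\ \text{ subject to }\ \|p_i\|^2\le R^2, \tag{IOP}$$

where $\omega_{ij}=\max\{0,1-\|p_i-p_j\|^2\}$ is the *overlap* of the pair.

The *contact graph* has the points $p_i$ as vertices, and an edge whenever $\|p_i-p_j\|\le1$. An edge of length $1$ is *exact*. A vertex of norm $R$ is a *wall vertex*. The KKT conditions of (IOP) state that there are $\mu_i\ge0$, vanishing except at wall vertices, such that

$$\sum_{j\ne i}\omega_{ij}(p_i-p_j)=\mu_ip_i\quad\text{for all } i. \tag{1}$$

The weak second-order condition (WSOC) of [3,5] uses a generalized Hessian that includes the exact edges. It requires, in addition, that

$$Q(v):=\sum_{i<j}\omega_{ij}\|v_i-v_j\|^2-\sum_i\mu_i\|v_i\|^2\ \le\ 2S(v),\qquad S(v):=\sum_{\text{edges}}\langle p_i-p_j,v_i-v_j\rangle^2, \tag{2}$$

for all $v$ with $\langle p_i,v_i\rangle=0$ at the wall vertices. The gradients of the active constraints of (IOP) are linearly independent. Hence local minimizers satisfy (1–2), and the results of [5] specialize as follows.

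**Theorem 2.1** ([5, Theorems 2.2 and 2.4, Corollary 3.1]) *Apply Algorithm 2.1 of [5] to (P), with tolerances $\varepsilon_k\to0^+$. If each iterate is an $\varepsilon_k$-KKT point of its subproblem, every limit point satisfies (1). If each iterate is an $\varepsilon_k$-KKT2 point, every limit point satisfies (1–2).*

Fix any $\eta\in(0,1)$. Constants below may depend on $\eta$ and $d$.

**Definition 2.1** A configuration in the ball is *separated* if all its distances are at least $\eta$ (that is, $\eta\delta$ in the original scale). A *first-order trap* is a separated configuration with $\Phi>0$ that satisfies (1). It is a *second-order trap* if (2) also holds. A second-order trap is *regular* if it is a local minimizer of (IOP) or has no exact edge.

Let $N_1(d,\delta)$ and $N_2(d,\delta)$ be the least numbers of points of a first-order and of a second-order trap. The *gain* is

$$\gamma_d=\liminf_{\delta\to0^+}\frac{N_2(d,\delta)}{N_1(d,\delta)}.$$

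In a separated configuration, a ball of bounded radius contains a bounded number of vertices. In particular, degrees are bounded.

**Lemma 2.1** *Assume that the points are distinct and that (1) holds for some nonnegative weights $\omega_{ij}$ on the edges, not all zero. Let $C$ be a connected component, with at least one edge, of the graph formed by the edges of positive weight. Then the origin is in the convex hull of the wall vertices of $C$.*

*Proof* Summing (1) over $C$ gives $\sum_{C}\mu_ip_i=0$. Multiplying by $p_i$ before summing gives $R^2\sum_C\mu_i=\sum_C\omega_{ij}\|p_i-p_j\|^2>0$. □

The letter $C$ always denotes such a component.

**Proposition 2.1** *For small $\delta$, $N_1(d,\delta)=\lfloor2/\delta\rfloor+2$.*

*Proof* A spanning tree of $C$ has length less than $N-1$, so it lies in a ball of radius less than $(N-1)/2$. By Lemma 2.1, this radius is at least $R$. Conversely, $\lfloor 2R\rfloor+2$ equally spaced points on a diameter, including its ends, form a first-order trap. □

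Let $\theta=2\arcsin(\delta/2)$ be the angle subtended by an exact edge between two wall vertices.

**Proposition 2.2** *For $d=2$ and small $\delta$, the regular polygon with $\lfloor2\pi/\theta\rfloor+1$ wall vertices is a separated local minimizer of (IOP) with $\Phi>0$ and no exact edge.*

*Proof* The only edges are the sides, whose length is less than $1$ and tends to $1$. Condition (1) holds with all $\mu_i>0$. On the wall, $\Phi$ is locally $\sum\psi(\alpha_i)$, where the $\alpha_i$ are the angular gaps and $\psi(\alpha)=(1-4R^2\sin^2(\alpha/2))^2$. At the polygon, $\psi''=(8+o(1))R^2>0$. Thus the second-order sufficient condition holds once the angle of one vertex is fixed, and $\Phi$ is invariant under rotations. □

## 3 Second-order thresholds

The first result concerns exactly the condition delivered by Theorem 2.1.

**Theorem 3.1** *For every $d\ge2$, we have $d/2\le\gamma_d\le d+3$. Moreover, $2\le\gamma_2\le\pi$.*

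For regular traps in the plane, the polygon cannot be improved by even one point.

**Theorem 3.2** *Let $d=2$. There is $\delta_0=\delta_0(\eta)>0$ such that, for $\delta\le\delta_0$, the least number of points of a regular trap is $\lfloor\pi/\arcsin(\delta/2)\rfloor+1$.*

The next statement is about the model in which the radius of the circles is maximized. It needs no separation assumption.

**Theorem 3.3** *For all sufficiently large $N$, every local maximizer of $\min_{i<j}\|p_i-p_j\|$ over $N$ points of the closed unit disc has value at least $2\sin(\pi/N)$. The inscribed regular polygons are local maximizers, and they are the only ones with this value.*

### 3.1 Arbitrary dimension

The lower bound rests on the fact that a thin part of a configuration can be bent.

**Lemma 3.1** *Consider a second-order trap with $R$ large, and put $L=\lfloor\sqrt R\rfloor$. Given a $1$-Lipschitz function $g$, call $\lfloor g(p_i)\rfloor$ the level of $p_i$. Assume that a path of $C$ stays in a block of $L$ consecutive levels and meets all of them. Let $Z$ be the component containing this path of the contact graph induced on the block. Then $|Z|\ge d(L-d-1)/2$. If $d=2$ and $Z$ has no wall vertex, then $|Z|\ge2L-3$.*

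*Proof* We may assume $|Z|\le dL$, so that $Z$ has diameter $o(R)$. If $Z$ has no wall vertex, let $u\equiv1$. Otherwise, let $u(p)=\langle p,p_w\rangle$ for a wall vertex $p_w$ of $Z$. In both cases $u_i=u(p_i)$ is positive on $Z$ and its neighbors, and (1) gives $\sum_j\omega_{ij}(u_i-u_j)=\mu_iu_i$ on $Z$. For $v$ supported on $Z$, expanding the squares yields the standard Picone identity

$$Q(v)=\sum_{\text{edges meeting }Z}\omega_{ij}u_iu_j\left\|\frac{v_i}{u_i}-\frac{v_j}{u_j}\right\|^2.$$

Since $C$ is connected and leaves $Z$, it follows that $Q(v)>0$ unless $v$ vanishes on $C$.

Let $Z_k$ be the part of $Z$ at level $k$. Edges join equal or consecutive levels. For consecutive levels $k,k+1$ of the block, call $k$ thin if $|Z_k\cup Z_{k+1}|\le d-1$. In that case choose $\xi_k\ne0$ orthogonal to all points of $Z_k\cup Z_{k+1}$.

Suppose that there are $d+1$ thin indices, and take a nontrivial relation $\sum t_k\xi_k=0$. The field $T_k(p)=u(p)\xi_k-\langle\xi_k,p\rangle\nabla u$ is an infinitesimal rigid motion, tangent to the wall at the wall vertices of $Z$. Define

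$$v_i=\sum_{k<l}t_kT_k(p_i)\ \text{ for } p_i\in Z_l,\qquad v_i=0\ \text{ outside } Z. \tag{3}$$

This displacement vanishes on the first and last levels. On $Z_k\cup Z_{k+1}$ the field $T_k$ equals $u\xi_k$, which is orthogonal to the edges joining these two sets. Therefore $S(v)=0$. If $k$ is the first index with $t_k\neq0$, then $v$ is nonzero on all of $Z_{k+1}$, which meets $C$. This contradicts (2). So at most $d$ indices are thin, and $2|Z|\ge d(L-1-d)$.

For the last assertion, suppose that four sets $Z_k$ are singletons, and let $T_k$ be the infinitesimal rotation about the point of $Z_k$. Infinitesimal rigid motions of the plane form a three-dimensional space, so there is a nontrivial relation $\sum t_kT_k=0$. Now (3) gives the same contradiction. □

*Proof of $\gamma_d\ge d/2$* Let $z_1,z_2$ be wall vertices of $C$ at maximal distance $D$. By Lemma 2.1, a wall vertex $z_3$ of $C$ satisfies $\langle z_3,z_1+z_2\rangle\le0$. Then $\|z_3-z_1\|^2+\|z_3-z_2\|^2\ge4R^2$. Thus the possibly degenerate triangle $z_1z_2z_3$ has perimeter at least $D+4R^2/D\ge4R$.

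Choose $r_i\ge0$ with $r_i+r_j=\|z_i-z_j\|$ for $i\ne j$. The open balls $B(z_i,r_i)$ are disjoint, and $r_1+r_2+r_3\ge2R$. Using $g(p)=\|p-z_i\|$ in the $i$th ball, we obtain at least $2R/L-3$ disjoint blocks, each crossed by a path of $C$. Lemma 3.1 gives $N\ge(1-o(1))dR$, while $N_1=2R+O(1)$. □

For the upper bound, we brace the chain of Proposition 2.1 by $d+2$ rows of points that have only exact edges. Parallel copies of the compressed chain would have overlaps, so the rows are slightly twisted.

*Proof of the upper bounds in Theorem 3.1* Proposition 2.2 gives $\gamma_2\le\pi$. Let $d\ge3$ and fix $n\ge4$. For small $\varepsilon>0$, define $a,r>0$ by

$$r^2=1-a^2/4,\qquad a^2+4r^2\sin^2(\varepsilon/2)=1.$$

Then $a<1$, and $(a,r)\to(1,\sqrt3/2)$ as $\varepsilon\to0$. Put $R=na/2$ and consider the chain $c_j=((j-n/2)a,0)\in\mathbb R\times\mathbb R^{d-1}$, $0\le j\le n$. Define $\phi\in(45^\circ,55^\circ)$ by $\cos^2\phi=(d+1)/(3d)$.

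A *fan* is determined by a unit vector $e\in\mathbb R^{d-1}$, a set of unit vectors $u\perp e$, and a sign in $\phi_j=\phi\pm j\varepsilon$. For each $u$, it contains the row

$$b_j^u=\tfrac12(c_j+c_{j+1})+(0,\ r\cos\phi_j\,e+r\sin\phi_j\,u),\qquad 0\le j<n.$$

The projection $z_j$ of $b_j^u$ onto the plane $\Pi=\mathbb R\times\mathbb Re$ does not depend on $u$. The fan also contains the row $c_j'$, $0<j<n$, where $c_j'\in\Pi$ is the mirror image of $c_j$ in the line $z_{j-1}z_j$. By construction, $b^u_j$ is at distance exactly $1$ from $c_j,c_{j+1},c_j',c_{j+1}'$ and $b^u_{j\pm1}$, whenever these are defined.

With $\vartheta=(\phi_{j-1}+\phi_j)/2$, the reflection formula gives $c_j'-c_j=(\pm\varepsilon r^2\sin2\vartheta,\ 2r\cos\vartheta\,e)$, up to $\varepsilon^2$ times a smooth function of $(\vartheta,\varepsilon)$. Since $a^2=1-r^2\varepsilon^2+O(\varepsilon^4)$, we get

$$\|c'_{j+1}-c'_j\|^2=1+r^2\varepsilon^2(4\cos^2\phi-1)+O(\varepsilon^3)>1. \tag{4}$$

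We use two fans. The first has sign $+$ and vectors $u_1,\dots,u_{d-1}$ forming a regular simplex in $e^\perp$, so that $\langle u_k,u_l\rangle=-1/(d-2)$. Write $e(\alpha)=\cos\alpha\,e+\sin\alpha\,u_1$. The second fan has $e(2\phi)$ in place of $e$, vectors $\pm e(2\phi+\pi/2)$, and sign $-$. One of its rows coincides with the row $b^{u_1}$ and is counted once. In total there are $(d+3)n-1$ points. For small $\varepsilon$, all except $c_0$ and $c_n$ lie in the open ball of radius $R$.

At $\varepsilon=0$ the rows are parallel to the chain, and the following hold.

- Each row $c'$ is at distance $\sqrt3\cos\phi>1$ from the chain.
- Two rows $b$ of the same fan are at squared distance at least $\frac32\cdot\frac{d-1}{d-2}\sin^2\phi>1$.
- Two bracing rows that share no fan have transverse components of norm at least $\sqrt3/2$ and negative inner product. This uses $\cos2\phi,\cos3\phi<0<\sin2\phi,\sin3\phi$.

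Together with (4), this shows that for small $\varepsilon>0$ the only overlaps are those of the chain, all equal to $\omega=1-a^2$. So the configuration is separated, and (1) holds with $\mu=2\omega/n$ at both ends.

To check (2), write $\approx$ for equality up to $O(\sqrt{S(v)})$, with constants independent of $\varepsilon$ and $v$. Take two vectors $u,u'$ of one fan. Identify both $\Pi\oplus\mathbb Ru$ and $\Pi\oplus\mathbb Ru'$ with $\Pi\times\mathbb R$, so that $b_j^u$ and $b_j^{u'}$ become the same point $b_j=(z_j,h_j)$, with $h_j=r\sin\phi_j$. Project their displacements onto the respective spaces, and let $V_j$ be the difference. For a vertex $p\in\Pi$, let $w(p)=\langle v_p,u-u'\rangle$. Subtracting the inner products in $S(v)$ that belong to corresponding edges gives

$$\langle b_j-p,V_j\rangle\approx h_jw(p)\ \ \text{ for } p\in\{c_j,c_{j+1},c_j',c'_{j+1}\},\qquad \langle b_j-b_{j-1},V_j-V_{j-1}\rangle\approx0.$$

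An affine function $\lambda$ on $\Pi$ defines the infinitesimal rigid motion $T_\lambda(p,h)=(-h\nabla\lambda,\lambda(p))$. There is a unique $\lambda_j$ with $V_j=T_{\lambda_j}(b_j)$, and the first relations say that $\lambda_j(p)\approx w(p)$. Hence, for $0<j<n$, the function $\lambda=\lambda_j-\lambda_{j-1}$ satisfies

$$\lambda(c_j)\approx0,\qquad\lambda(c'_j)\approx0,\qquad\langle b_j-b_{j-1},T_\lambda(b_j)\rangle\approx0.$$

At $\varepsilon=0$, the first two equations determine the value of $\lambda$ at $c_j$ and its derivative along $e$, and the third determines its derivative along the chain. The system is therefore uniformly nonsingular for small $\varepsilon$, and $\lambda\approx0$.

Writing $v_j$ for the displacement of $c_j$, we conclude that $\langle\Delta^2v_j,u-u'\rangle\approx0$. The differences $u-u'$ of the two fans span $\mathbb R^{d-1}$, and the edges of the chain control the remaining component. Thus $\Delta^2v_j\approx0$, and

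$$Q(v)=\omega\Big(\sum_j\|v_{j+1}-v_j\|^2-\tfrac2n\big(\|v_0\|^2+\|v_n\|^2\big)\Big)\le\omega\sum_j\Big\|v_{j+1}-v_j-\frac{v_n-v_0}{n}\Big\|^2=\omega\,O(S(v)).$$

Since $\omega\to0$ as $\varepsilon\to0$, (2) holds for small $\varepsilon$. We have second-order traps with $(d+3)n-1$ points and $\delta$ arbitrarily close to $2/n$. Letting $n\to\infty$ gives $\gamma_d\le d+3$. □

### 3.2 Limits of planar configurations

Consider a sequence of separated planar configurations with $R\to\infty$ and $N\le2\pi R$, each carrying weights as in Lemma 2.1. The index of the sequence is omitted. Let $H$ be a connected subgraph of the contact graph that contains $C$. Assume that every non-wall vertex of $H$ is in the convex hull of its neighbors in $H$.

Draw $H$ with straight edges. Its *faces* are the components of its complement in the open disc of radius $R$. They have no reentrant corner, so they are convex. The total length of $H$ is $O(R)$.

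Let $U$ be the open unit disc. Along a subsequence, $H/R$ converges in the Hausdorff metric to a compact set $X$. We may also assume that the measure with mass $1/R$ at each point $p_i/R$ converges weakly to a measure $\nu$, with $\nu(\overline U)\le2\pi$. As a limit of connected sets of bounded length, $X$ has zero area.

The components of $U\setminus X$ are called *cells*. Small discs around two points of a cell eventually lie in one rescaled face. Whenever two open discs lie in a common rescaled face infinitely often, their convex hull misses $X$. It follows that cells are convex and that different cells eventually correspond to different faces. In particular, the sum of their perimeters is finite. An *interface* is the relative interior of the common boundary segment of two cells. Different interfaces are disjoint.

**Lemma 3.2** *Assume that $\nu(I)\ge\sigma|I|$ for every interface $I$. Then $\nu(\overline U)\ge\min\{2\sigma,2\pi\}$. If $\sigma>\pi$, then $X\cap U=\emptyset$, and $H$ eventually contains a cycle with nonzero winding number about the origin.*

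*Proof* We use the following structure theorem [1, Theorem 4.17]. Suppose that the plane is partitioned, up to a null set, into countably many sets of finite total perimeter. Then every point outside a set of zero length either has density one for one of the sets or lies in the reduced boundaries of two of them.

Apply it to the cells and the exterior of $U$. Up to zero length, the closures of the cells cover $\partial U$, and interfaces cover the boundary of each cell within $U$. If $P_\Omega=|\partial\Omega\cap U|$, then

$$\nu(U)\ge\frac\sigma2\sum_\Omega P_\Omega\qquad\text{and}\qquad\nu(U)\ge\sigma P_\Omega\ \text{ for each cell }\Omega. \tag{5}$$

Suppose first that no cell whose closure meets $\partial U$ contains the origin. Each such cell lies in a half-disc, so its closure meets $\partial U$ within a minimal arc of angle $\alpha_\Omega\le\pi$. Then $P_\Omega\ge2\sin(\alpha_\Omega/2)\ge2\alpha_\Omega/\pi$. Since $\sum\alpha_\Omega\ge2\pi$, (5) gives $\nu(U)\ge2\sigma$. This case is impossible if $\sigma>\pi$.

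Now suppose that a cell $\Omega$ contains the origin and that $E=\overline\Omega\cap\partial U\neq\emptyset$. Eventually $H$ avoids the origin. If no cycle of $H$ winds about it, we can choose polar angles $\vartheta_i$ whose differences along edges are the signed angles subtended by those edges. Multiplying (1) by $\vartheta_iJp_i$ and summing over $C$ gives

$$\sum_C\omega_{ij}\|p_i\|\|p_j\|(\vartheta_i-\vartheta_j)\sin(\vartheta_i-\vartheta_j)=0.$$

Then $C$ lies on one ray, contrary to Lemma 2.1. So a winding cycle exists, and it meets every ray from the origin.

The rays through $E$ meet this cycle only at distance $(1-o(1))R$ from the origin, where an edge subtends an angle of at most $(1+o(1))/R$. Hence $\nu(\partial U)\ge|E|$.

A component of $\partial U\setminus E$ of angle $\alpha$ contributes at least $\alpha/\pi$ to $P_\Omega$. For $\alpha\le\pi$, compare with the chord. For $\alpha>\pi$, the corresponding part of $\partial\Omega$ crosses the ray opposite to its first endpoint before returning to $\partial U$, so its length is at least $2$. By (5),

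$$\nu(\overline U)\ge|E|+\frac\sigma\pi(2\pi-|E|)\ge\min\{2\sigma,2\pi\}.$$

If $\sigma>\pi$, then $\nu(\overline U)\le 2\pi$ forces $|E|=2\pi$, and so $\Omega=U$. □

To check the hypothesis of Lemma 3.2, it suffices to consider a compact segment $I$ inside an interface whose endpoints are not atoms of $\nu$. Choose coordinates $(s,y)$ with $I$ on the $s$-axis. Take a slightly longer segment $I'$ and a rectangle $I'\times[-h,h]\subset U$ whose parts $y>0$ and $y<0$ lie in the two cells.

In the rectangle dilated by $R$, the graph $H$ is confined to a strip $|y|=o(R)$ between two different faces. The upper face is bounded below by the graph of a convex function, and the lower face is bounded above by the graph of a concave function. We call these graphs the *rails*. Both functions are $o(R)$ on $RI'$. Their slopes are therefore $o(1)$ on the dilation of a small neighborhood of $I$.

*Proof of $\gamma_2\ge2$* It suffices to consider a sequence of second-order traps with $R\to\infty$ and $N\le2\pi R$. By (1), we may take $H=C$. Also by (1), a vertex of $C$ in the strip that has a neighbor in $C$ to its left has one to its right. Starting from an edge that carries a piece of a rail, we obtain a path of $C$ along the whole strip over $RI$.

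Apply Lemma 3.1 with $g=s$. In each block, $Z$ has at least $2L-3$ vertices. This also holds when $Z$ reaches the wall, which is at distance of order $R$. Being connected, $Z$ has that many vertices within distance $2L=o(R)$ of the path. Hence $\nu(I)\ge2|I|$, and Lemma 3.2 gives $N\ge(4-o(1))R$. This completes the proof of Theorem 3.1. □

### 3.3 The exact threshold in the plane

Call a configuration *tight* if its contact graph is connected and the only displacement $v$ that vanishes at the wall vertices and satisfies

$$\langle p_i-p_j,v_i-v_j\rangle\ge0\quad\text{on all edges} \tag{6}$$

is $v=0$.

**Lemma 3.3** *If there is a regular trap with $N$ points, there is a tight second-order trap with at most $N$ points and the same $R$.*

*Proof* Let $\Gamma$ be the component of the contact graph that contains $C$. Suppose that $v\ne0$ is supported on the non-wall vertices of $\Gamma$ and satisfies (6). Since $\Gamma$ has a wall vertex, $v_i\ne v_j$ on some edge.

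If there are no exact edges, multiplying (1) by $v_i$ and summing shows that equality holds in (6). Then $S(v)=0<Q(v)$, contrary to (2). So no such $v$ exists in this case.

If $x$ is a local minimizer, consider $x+tv$ for small $t>0$. No edge is shortened or created, and every edge with $v_i\ne v_j$ is lengthened. As $\Phi$ cannot decrease, those edges were exact and they disappear. Thus $x+tv$ is a separated local minimizer with the same overlaps and fewer edges. After finitely many such steps, no such $v$ exists.

Finally, discard the points outside $\Gamma$. This preserves (1–2). □

Tightness has two consequences. Moving a single vertex shows that every non-wall vertex is in the interior of the convex hull of its neighbors. Counting equations shows that every set $W$ of non-wall vertices meets at least $2|W|$ edges.

The next lemma is the core of the proof. Its constant is just large enough, since $16/5>\pi$.

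**Lemma 3.4** *In the setting of Sect. 3.2, assume that the configurations are tight second-order traps and that $H$ is the whole contact graph. Then $\nu(I)\ge\frac{16}5|I|$ for every interface $I$.*

*Proof* Let $I\subset I'$ be compact segments as in Sect. 3.2, and let $W$ be the set of vertices of the strip over $RI$. Since $\nu$ is supported on $X$, we have $\limsup|W|/R\le\nu(I)$. Only $o(R)$ vertices lie within bounded distance of the two ends of this part of the strip. Fix a large constant $\Lambda$. The terms $o(\cdot)$ below are uniform along the strip for fixed $\Lambda$.

*Step 1: Almost all overlaps are small.* Let $\varphi$ be smooth, supported in the interior of $I'$, with $\varphi'=1$ near $I$. Displace the vertices of the strip by the bending field

$$v(s,y)=\big(-y\varphi'(s/R),\ R\varphi(s/R)\big),$$

and keep the others fixed. On the strip, the Jacobian of this field is $\varphi'(s/R)J+o(1)$. There are $O(R)$ edges, so $S(v)=o(R)$. Near $RI$ we have $\|v_i-v_j\|=\|p_i-p_j\|\ge\eta$. By (2), the overlaps there add up to $o(R)$.

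Consequently, for some $\epsilon\to0$, all but $o(R)$ vertices of $W$ are *good*. By this we mean that they are farther than $10\Lambda$ from the ends, and that all overlaps within distance $10\Lambda$ are at most $\epsilon$.

*Step 2: The rails.* Near a good vertex, distinct points are at distance at least $1-o(1)$. Thus edges do not cross, they meet at angles of at least $60^\circ-o(1)$, and degrees are at most $6$. The rails are paths there, with edge vectors $(1,0)+o(1)$. A vertex not on a given rail is at vertical distance at least $\sqrt3/2-o(1)$ from it. It has at most two neighbors on that rail, and they are consecutive.

A rail vertex is in the interior of the convex hull of its neighbors. Hence the rail turns there by an angle $\kappa>0$, with $\kappa=o(1)$, and the vertex has at least one edge besides its two rail edges. These *cross edges* point into the strip, so the two rails are disjoint. We claim that, at a vertex $q_j$ of the upper rail,

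$$\text{each cross edge has overlap } o(\kappa),\qquad \Delta^2q_j=\kappa\big((0,1)+o(1)\big). \tag{7}$$

Let $a=q_j-q_{j-1}$ and $b=q_{j+1}-q_j$. Equation (1) reads $\omega_aa-\omega_bb+F=0$, where $F=\sum\omega_m(q_j-p_m)$ is the sum over the cross edges. Taking determinants with $b$ gives

$$0.8\sum\omega_m\le\det(b,F)=\omega_a\det(a,b)\le\epsilon\kappa.$$

This proves the first assertion, and shows that $\omega_a\|a\|-\omega_b\|b\|=o(\kappa)$. The derivative of $t\mapsto(1-t^2)t$ is close to $-2$ near $t=1$, so $\|a\|-\|b\|=o(\kappa)$. The second assertion follows. The same holds at the vertices $\ell_j$ of the lower rail, with $(0,-1)$ in place of $(0,1)$.

*Step 3: Ties are rare.* Call a vertex of $W$ *inner* if it is on neither rail. A *tie* is an edge joining the two rails, or an inner vertex with at least three neighbors on the rails. Consider a window of length $\Lambda$ containing a tie that involves a good vertex. Step 2 applies throughout this window. We claim that its number of ties is bounded by an absolute constant.

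Number both rails from left to right, so that the abscissas of $q_j$ and $\ell_j$ differ by at most $1$. Up to exchanging the rails, a tie at index $j$ is an edge $\ell_jq_{j+k}$ or a vertex adjacent to $\ell_j,\ell_{j+1},q_{j+k}$, where $|k|\le4$. There are boundedly many such types, and at most one tie of each type at each index. It suffices to exclude three ties of the same type whose indices are at least $M=2000$ apart.

Renumber so that $k=0$ and the three indices are $j_-<0<j_+$. Let $K>0$ be the sum of the turning angles at $q_j$ and $\ell_j$ for $|j|\le1$. By (7), the cross edges at these vertices have overlap $o(K)$. Put

$$r_j=q_j-\ell_j,\qquad r'_j=q_j-\ell_{j+1}.$$

By (7), $\Delta^2r_j$ and $\Delta^2r_j'$ equal $(0,1)+o(1)$ times the sum of the two relevant turning angles.

We use two elementary facts. If $g$ is a convex sequence with $g_0=0$, then $g_{j_+}/j_++g_{j_-}/|j_-|$ is the sum of the $\Delta^2g_j$ with weights decreasing linearly from $1$ at $0$ to $0$ at $j_\pm$. Hence

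$$\sum_{|j|\le2}\Delta^2g_j\le\frac4M\max\{g_{j_-},g_{j_+}\}. \tag{8}$$

Also, whenever $\|\tilde z\|\le1$,

$$\langle\tilde z-z,z\rangle\le\tfrac12(1-\|z\|^2)-\tfrac12\|\tilde z-z\|^2. \tag{9}$$

If the ties are edges, take the convex sequence $g_j=\langle r_j-r_0,r_0\rangle$. The left side of (8) is at least $0.8K$, while (9) gives $g_{j_\pm}\le o(K)$. This is a contradiction.

Otherwise, let $m$ be the tie at index $0$, and set

$$u=m-\ell_0,\qquad u'=m-\ell_1,\qquad w=q_0-m.$$

A tilde denotes the corresponding vector at $j_-$ or $j_+$. The vectors $u,u',w$ have norm $1-o(K)$. Up to $o(1)$, the directions of $u$ and $u'$ are $60^\circ$ and $120^\circ$, and that of $w$ lies between them. Thus $w=\alpha u+\alpha'u'$, with bounded coefficients and $\alpha+\alpha'\ge1-o(1)$.

If $\alpha,\alpha'\ge0$, take $g_j=\alpha\langle r_j-r_0,u\rangle+\alpha'\langle r_j'-r_0',u'\rangle$. This sequence is convex, and the left side of (8) is at least $0.8K$. On the other hand, by (9),

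$$g_{j_\pm}=\alpha\langle\tilde u-u,u\rangle+\alpha'\langle\tilde u'-u',u'\rangle+\langle\tilde w-w,w\rangle\le o(K).$$

This is again a contradiction.

Reflection in a vertical line exchanges the two remaining cases, so assume $\alpha'<0$. Then $z=w-u=(\alpha-1)u+\alpha'u'$ is $o(1)$, and we first estimate it. Let $\zeta=(q_0-q_{-1})-(\ell_1-\ell_0)=o(1)$. The vector $q_{-1}-m=u'+z-\zeta$ has norm at least $1-o(K)$, whether or not it is an edge. Comparing its norm with that of $u'$, and the norm of $w$ with that of $u$, we get

$$\langle u',z\rangle\ge-2\|\zeta\|-o(K+\|z\|),\qquad\langle u,z\rangle=o(K+\|z\|).$$

Since $\langle u,u'\rangle=\frac12+o(1)$, these relations say that $\alpha-1=-\alpha'/2$ and $\frac34\alpha'\ge-2\|\zeta\|$, up to $o(K+\|z\|)$. As $\alpha'<0$, it follows that $\|z\|\le5\|\zeta\|+o(K)$. Moreover, $\|\zeta\|\le\|r_1-r_0\|+2K$ and $K^2=o(K)$. Therefore

$$\|z\|^2\le50\|r_1-r_0\|^2+o(K).$$

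Now take $g_j=\langle r_j-r_0,u\rangle+\frac18\|r_j-r_0\|^2$. By (9),

$$g_{j_\pm}\le\langle\tilde u-u,u\rangle+\langle\tilde w-w,w-z\rangle+\tfrac14\|\tilde u-u\|^2+\tfrac14\|\tilde w-w\|^2\le\|z\|^2+o(K).$$

In the window, $r_j-r_0=o(1)$, and

$$\Delta^2g_j=\big\langle\Delta^2r_j,\ u+\tfrac14(r_j-r_0)\big\rangle+\tfrac18\big(\|r_{j+1}-r_j\|^2+\|r_j-r_{j-1}\|^2\big).$$

So $g$ is convex, and (8) yields

$$0.8K+\tfrac18\|r_1-r_0\|^2\le\tfrac1{10}\|r_1-r_0\|^2+o(K).$$

This is impossible, and the claim is proved.

*Step 4: Counting.* Only $O(R/\Lambda)+o(R)$ vertices of $W$ lie within distance $5$ of a tie or of a vertex that is not good. We disregard them, and write $\lesssim$ for inequalities that hold up to an error of this size. Let $n_r$ and $n_i$ be the numbers of rail vertices and inner vertices. Since edges have length at most $1$, we have $2|I|R\lesssim n_r$.

An inner vertex $m$ has $c(m)\le2$ neighbors on the rails. Call it *full* if $c(m)=2$ and $\deg m=6$, and let $n_f$ count the full vertices. The set $W$ meets at least $2|W|$ edges, and $o(R)$ edges leave it. Hence

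$$4(n_r+n_i)\lesssim\sum_{p\in W}\deg p\lesssim2n_r+\sum_{m\text{ inner}}\big(c(m)+\deg m\big)\lesssim 2n_r+7n_i+n_f,$$

that is,

$$2n_r\lesssim3n_i+n_f. \tag{10}$$

Next, assign each rail vertex to its rightmost inner neighbor. An inner vertex receives at most two rail vertices. We show that each full vertex accounts for a different inner vertex that receives at most one.

Let $m$ be full and adjacent, say, to a vertex of the lower rail. Its neighbors form an almost regular hexagon. One of the two hexagon vertices next to that rail vertex is at height at most $\frac12+o(1)$ above the rail, so it belongs to the rail. Thus $m$ is adjacent to some $\ell_j$ and $\ell_{j+1}$. Its two top neighbors are inner, because $c(m)=2$. So the upper rail passes at least $\sqrt3-o(1)$ above $m$.

The neighbor $m^+=m+(1,0)+o(1)$ is therefore inner, and its only possible rail neighbors are $\ell_{j+1}$ and $\ell_{j+2}$. If $m^+$ is adjacent to $\ell_{j+1}$, then $m$ receives at most one rail vertex, and we select $m$. Otherwise, $m^+$ receives at most one and is not full, and we select $m^+$. This selection is injective, so

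$$n_r\lesssim2n_i-n_f. \tag{11}$$

Adding (10) and (11) gives $3n_r\lesssim5n_i$. Therefore $\frac{16}5|I|R\lesssim\frac85n_r\lesssim|W|$. Let $R\to\infty$ and then $\Lambda\to\infty$. □

*Proof of Theorem 3.2* By Proposition 2.2 and Lemma 3.3, it suffices to exclude a sequence of tight second-order traps with $R\to\infty$ and $N\theta\le2\pi$. Since $\theta\ge1/R$, such a sequence has $N\le2\pi R$. By Lemmas 3.2 and 3.4, along a subsequence all vertices have norm $(1-o(1))R$, and some cycle winds about the origin.

Choose a winding cycle with the least number $k$ of vertices, and let $k_0$ of them be non-wall vertices. The cycle has no chord, since a chord would produce a shorter winding cycle. Each non-wall vertex has degree at least $3$, and thus a neighbor off the cycle. Degrees are bounded, so $N\ge k+ck_0$ for a constant $c>0$.

An edge between wall vertices subtends an angle of at most $\theta$. The other edges of the cycle, at most $2k_0$ in number, subtend at most $(1+o(1))\theta$ each. Hence

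$$(k+ck_0)\theta\le N\theta\le2\pi\le(k+o(1)k_0)\theta.$$

Eventually $k_0=0$ and $N=k=2\pi/\theta$. The configuration is then a regular polygon with exact sides, so $\Phi=0$, a contradiction. □

*Proof of Theorem 3.3* Near an inscribed regular polygon, some two consecutive points subtend an angle of at most $2\pi/N$, and their distance increases with the norm of each. So the polygon is a local maximizer.

Consider local maximizers with $N\to\infty$ and values $\delta\le2\sin(\pi/N)$. Clearly $\delta>0$, and $N\theta\le2\pi$. Rescale by $R=1/\delta$, so that all edges are exact. The problem of maximizing $t$ subject to $\|p_i-p_j\|^2\ge t$ and $\|p_i\|^2\le R^2$ satisfies the Mangasarian–Fromovitz condition. Its multipliers give weights as in Lemma 2.1.

A motion $x+tv$ as in Lemma 3.3 produces another local maximizer with the same value and fewer edges. We repeat it, choosing new multipliers each time, and then discard the other components. This gives a tight configuration with weights as in Lemma 2.1, so Lemma 3.2 applies.

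The proof of Lemma 3.4 also applies. It uses (1–2) only in Step 1 and in the derivation of (7), and both conclusions are immediate when all edges have length $1$. The proof of Theorem 3.2 now shows that the tight configuration is eventually a regular polygon with $2\pi/\theta\ge N$ wall vertices. Hence nothing was discarded. Nothing was moved either, because the points moved in Lemma 3.3 stay off the wall. □

Combining Theorems 2.1, 3.1, and 3.2, we obtain the following feasibility guarantee.

**Corollary 3.1** *Let $x^*$ be a separated limit point of the second-order method of Theorem 2.1.*

1. *Fix $c<d$, or $c<4$ if $d=2$. If $\delta$ is sufficiently small and $N\le c/\delta$, then $x^*$ is feasible for (P).*
2. *Let $d=2$, $\delta\le\delta_0$, and $N\le\pi/\arcsin(\delta/2)$. If $x^*$ is a local minimizer of (IOP) or has no exact edge, then it is feasible for (P).*

## 4 Discussion and illustrative examples

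### 4.1 Traps are possible limit points

Let $f=0$, and let the safeguarded multiplier estimates be zero, as Algorithm 2.1 of [5] allows. Every subproblem then minimizes a positive multiple of $\Phi$. A second-order trap passes the $\varepsilon_k$-KKT2 test for every tolerance, so the constant sequence at that trap is an admissible run. Our upper bounds therefore limit what can be proved for the method itself.

The guarantees are far below the capacity of the container, which is of order $\delta^{-d}$. For $d=2$, $\eta=1/2$, and $\delta=10^{-3}$, about $3.6$ million points fit. Yet a chain of $2002$ points is a first-order trap, and a polygon of $6284$ points is an infeasible local minimizer. These are worst-case statements, and they say nothing about how often a given implementation meets a trap.

### 4.2 Coincident points

Two coincident points satisfy (1), because the gradient of their constraint vanishes. Second-order stationarity does not remove this degeneracy. Place $p_1=p_2$ at the origin and one point at each of the $d$ coordinate unit vectors. The two exact edges in the $k$th direction contribute at least $(v_1-v_2)_k^2$ to $2S(v)$, while $Q(v)=\|v_1-v_2\|^2$. So (1–2) hold with only $d+2$ points, for every $R>1$.

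Some separation is thus necessary in Theorem 3.1. We do not know whether it can be dropped from Theorem 3.2.

## 5 Conclusions

For packing small balls in a ball, and among separated configurations, solving the subproblems up to second order improves the worst-case feasibility guarantee by a factor proportional to the dimension. In the plane, the factor is exactly $\pi$ for regular traps. The reason is that a stable bridge needs at least $16/5$ circles per unit length, so crossing the container takes more circles than going around it.

Three points are left open. The gain $\gamma_d$ is determined only within the bounds of Theorem 3.1. In particular, we do not know whether exact edges can make $\gamma_2$ smaller than $\pi$. Finally, the proofs of Theorems 3.2 and 3.3 use compactness, so they do not say how small $\delta$, or how large $N$, must be.

## References

1. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press, Oxford (2000)
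2. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: On Augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. **18**, 1286–1309 (2008)
3. Andreani, R., Birgin, E.G., Martínez, J.M., Schuverdt, M.L.: Second-order negative-curvature methods for box-constrained and general constrained optimization. Comput. Optim. Appl. **45**, 209–236 (2010)
4. Baryshnikov, Y., Bubenik, P., Kahle, M.: Min-type Morse theory for configuration spaces of hard spheres. Int. Math. Res. Not. **2014**, 2577–2592 (2014)
5. Birgin, E.G., Haeser, G., Ramos, A.: Augmented Lagrangians with constrained subproblems and convergence to second-order stationary points. Comput. Optim. Appl. **69**, 51–75 (2018)
6. Böröczky, K.: Über stabile Kreis- und Kugelsysteme. Ann. Univ. Sci. Budapest. Eötvös Sect. Math. **7**, 79–82 (1964)
7. Connelly, R.: Rigidity of packings. Eur. J. Combin. **29**, 1862–1871 (2008)
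8. Criscitiello, C.: Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799
9. Dennis, R.C., Corwin, E.I.: Dionysian hard sphere packings are mechanically stable at vanishingly low densities. arXiv:2006.11415
10. Kahle, M.: Sparse stable packings of hard discs in a box. arXiv:0908.1830
11. Martínez, L., Andrade, R., Birgin, E.G., Martínez, J.M.: Packmol: a package for building initial configurations for molecular dynamics simulations. J. Comput. Chem. **30**, 2157–2164 (2009)
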